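# Balanced non-contiguous splitting on weighted intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $n$ intervals with non-negative weights on a line, we cut the line into any number of segments and distribute them among $k\ge2$ machines. The load of a machine is the total weight of the intervals that meet its segments, and the largest load is to be minimized. We give a $(1+\varepsilon)$-approximation in $O(n\log n)+k^{O(1/\varepsilon^{10})}$ time. We also show that the exponent must depend on $\varepsilon$ unless FPT = W[1]. As a consequence, minimum makespan vehicle routing with any number of vehicles has a polynomial-time approximation scheme on planar graphs in which the depot and all clients lie on one face. This extends the known schemes for trees.

*Keywords:* Interval splitting; Load balancing; Approximation schemes; Temporal databases; Vehicle routing

## 1. Introduction

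This paper asks how evenly weighted intervals can be spread over $k$ machines when a machine may be responsible for several parts of the line.

Let $\mathcal I$ be a collection of $n$ closed intervals of positive length on a line $L$. Each $I\in\mathcal I$ has a weight $w(I)\ge0$, and repeated intervals are allowed. A *solution* places finitely many splitters on $L$ and gives each resulting open segment to one of $k\ge2$ machines. The *load* of a machine is the total weight of the intervals that meet at least one of its segments, each interval being counted once. The *cost* of the solution is the largest load. The *non-contiguous splitting problem* asks for a solution of minimum cost, and we denote this cost by $\mathrm{OPT}$. The number $k$ is part of the input.

In the *contiguous* version, each machine receives a single segment. Le et al. [17] solved that version in $O(n\log n)$ time for unit weights, and Cao et al. [6] did so for arbitrary weights. The restriction can almost double the cost. Take $k$ disjoint intervals of weight $k$, followed by $k$ disjoint intervals of weight $1$. Then $\mathrm{OPT}=k+1$, while every contiguous solution costs at least $2k$.

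Without the restriction the problem is strongly NP-hard, since disjoint intervals already encode makespan scheduling on identical machines. We give a polynomial-time approximation scheme (PTAS) that runs in $O(n\log n)+k^{O(1/\varepsilon^{10})}$ time (Theorem 3). It rests on a structural result: $O(1/\varepsilon^4)$ segments per machine always suffice to come within a factor $1+\varepsilon$ of $\mathrm{OPT}$ (Theorem 1). On some instances a machine needs $\Omega(1/\varepsilon^2)$ segments (Theorem 2). Finally, no scheme runs in $g(1/\varepsilon)\,n^{O(1)}$ time for a computable function $g$, unless FPT = W[1] (Theorem 5).

### 1.1. Applications and related work

Interval splitting comes from temporal and multi-version databases [6,17]. An interval is the lifetime of a record, and the machine responsible for a moment must store all records alive at that moment. A query about one moment is then answered by one machine. Non-contiguous solutions keep this property, so they are the natural benchmark for how well such a store can be balanced. Contiguous partitions with other cost functions are studied in [1,12].

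Our problem is a case of submodular load balancing, which has no constant-factor approximation in the value oracle model [20]. It is also related to packing with overlapping items [13]. Approximation schemes are known for two families of intervals. For disjoint intervals there is the scheme of Hochbaum and Shmoys [14], and the exponent can be made independent of $\varepsilon$ [2]. When any two intervals are disjoint or nested, the problem is that of covering a rooted tree by $k$ rooted subtrees. Chen and Marx [7] and Becker and Paul [5] gave schemes for this case. Chen and Marx also showed that it is fixed-parameter tractable in the optimal cost for integer weights. Theorem 5 shows that this last result is unlikely to extend to intervals that cross.

In *minimum makespan vehicle routing*, $k$ tours from a common depot must visit all clients, and the longest tour is to be minimized. The schemes of [5,7] handle this problem on trees, and Monroe and Mount [19] gave a Euclidean scheme for a fixed number of vehicles. We obtain a PTAS, with $k$ part of the input, for all Kalmanson metrics (Theorem 4). These include trees, outerplanar graphs, planar graphs with the depot and clients on one face, and a depot and clients in convex position in the plane. To our knowledge, the best previous ratio for this class was the $2-1/k$ that follows from the tour splitting method of Frederickson, Hecht and Kim [11]. We do not address general planar graphs.

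### 1.2. Our approaches

We cut $L$ into $O(k/\varepsilon^3)$ pieces called *atoms*, and prove that some near-optimal solution splits no atom and gives each machine few atoms. The schemes for trees also begin by clustering, but a subtree is attached to the rest of its tree at one vertex. Here intervals with many different endpoints cross every boundary. A machine may also own very many scattered segments, so a small error at each of them adds up to a large one.

We first cut $L$ into coarser *blocks* and arrange that each machine meets few blocks. Inside a block we then rank the machines and give each point to the first machine that owns points on both sides of it. This rule can move an interval to a machine only by taking it away from a later machine. A separation argument then gives a random ranking under which no load increases in expectation, and a discrepancy argument selects one ranking per block with small total error. The idea of assigning small pieces fractionally and then rounding comes from [18]; see also [5].

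The atoms are assigned by a dynamic program that counts machines by rounded load, as in [5]. It must also remember where each machine was last used. We show that a number of positions depending only on $\varepsilon$ is enough, and that the errors do not accumulate along the sweep. This step is similar in spirit to the additive embeddings of [10].

Section 2 sets up the notation and tools. Section 3 proves the structural results, and Section 4 gives the algorithm. Vehicle routing is treated in Section 5 and hardness in Section 6.

## 2. Preliminaries

The endpoints of the intervals cut $L$ into $N\le 2n+1$ open segments, which we call *slots* and number from left to right. A *run* is a nonempty set of consecutive slots. We identify each interval with the run of slots it contains. For a set $S$ of slots, let $f(S)$ be the total weight of the intervals that meet $S$.

Given any solution, hand each slot to the leftmost segment that meets it. No load increases, and each segment becomes a run or disappears. We may therefore regard a solution as a partition $(S_1,\dots,S_k)$ of the slots, of cost $\max_i f(S_i)$. The segments of machine $i$ are the maximal runs in $S_i$. We also use *covers*, in which the sets $S_i$ may overlap.

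Let $W$ be the total weight of $\mathcal I$, and assume $W>0$. Put
$$\Lambda=\max\Bigl\{W/k,\ \max_x f(\{x\})\Bigr\}.$$
The first lemma is a form of the tour splitting bound of [11].

**Lemma 1.** *We have $\Lambda\le\mathrm{OPT}$, and some contiguous solution costs at most $(2-1/k)\Lambda$.*

**Proof.** Every interval meets some machine and every slot belongs to some machine, so $\Lambda\le \mathrm{OPT}$.

From left to right, form maximal runs of load at most $(2-1/k)\Lambda$. Suppose more than $k$ runs are formed, and let $x_j$ be the first slot of the $j$th run. Then $f([x_j,x_{j+1}])>(2-1/k)\Lambda$ for $1\le j\le k$. An interval that meets both $[x_{j-1},x_j]$ and $[x_j,x_{j+1}]$ contains $x_j$. Hence
$$(2k-1)\Lambda<\sum_{j=1}^k f([x_j,x_{j+1}])\le W+\sum_{j=2}^k f(\{x_j\})\le(2k-1)\Lambda,$$
a contradiction. □

Fix $0<\varepsilon\le1$, and put $T=2\Lambda$ and $\delta=1/\lceil40/\varepsilon\rceil$. By Lemma 1, $\mathrm{OPT}\le T\le2\,\mathrm{OPT}$.

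An interval *cuts* a run $R$ if it meets $R$ but does not contain it. Equivalently, it contains exactly one of some two adjacent slots of $R$. The *variation* $v(R)$ is the total weight of the intervals that cut $R$. The following facts are immediate.

**Observation 1.**

1. *A single slot has variation $0$. An interval that cuts $R$ cuts every run containing $R$.*
2. *If $S$ meets the run $R$, then $f(S\cup R)\le f(S)+v(R)$.*
3. *In a family of runs that pairwise share at most one slot, each interval cuts at most two runs.*

For $\tau>0$, the *$\tau$-division* of a run $R$ cuts it from left to right into maximal runs of variation at most $\tau$. For a piece $P$ other than the last, let $P^+$ be $P$ together with the next slot. Then $v(P^+)>\tau$.

The *blocks* are the pieces of the $\delta T$-division of the set of all slots. The *atoms* are the pieces of the $\delta^3T$-divisions of the blocks.

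**Lemma 2.** *There are at most $k/\delta+1$ blocks, and each has at most $2/\delta^2$ atoms. All blocks and atoms can be found in $O(n\log n)$ time.*

**Proof.** If the $\tau$-division of $R$ has $t\ge2$ pieces, then Observation 1 gives $(t-1)\tau<2v(R)$. The set of all slots has variation at most $W\le kT/2$, and a block has variation at most $\delta T$. Since $1/\delta$ is an integer, both bounds follow.

When a run $[p,x]$ is extended by the slot $x+1$, the new cutting intervals are those that begin at $x+1$ and those that end at $x$ and contain $p$. So after sorting, one linear scan finds the blocks and another finds the atoms. □

Our rounding tool is the argument of Beck and Fiala [4], applied to choosing one vector from each of several sets (compare [3]). We include the proof. Throughout, $e_i$ denotes the $i$th unit vector.

**Lemma 3.** *Let $\rho>0$, and let $X_1,\dots,X_m$ be random vectors with finite supports, all of whose values have $\ell_1$-norm at most $\rho$. One can choose $v_j$ in the support of each $X_j$ so that*
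$$\Bigl\|\sum_j v_j-\sum_j\mathbb E X_j\Bigr\|_\infty\le2\rho .$$

**Proof.** For each $v$ in the support of $X_j$, introduce a variable $z_{j,v}$ with initial value $\Pr[X_j=v]$. We modify these variables while keeping $\sum_v z_{j,v}=1$ for every $j$. A variable is *floating* if it lies strictly between $0$ and $1$. A coordinate is *large* if its absolute values in the vectors of the floating variables sum to more than $2\rho$.

Suppose $F>0$ variables are floating. Fewer than $F/2$ coordinates are large. At most $F/2$ indices $j$ have a floating variable, since each such index has at least two. Hence some nonzero change of the floating variables preserves all sums $\sum_v z_{j,v}$ and all large coordinates of $\sum_{j,v}z_{j,v}v$. Move in this direction until another variable reaches $0$ or $1$, and repeat.

At the end, exactly one variable equals $1$ for each $j$. A coordinate of $\sum_{j,v}z_{j,v}v$ does not change while it is large. Once it is not large, its total remaining change is at most $2\rho$, because each floating variable changes by less than $1$. □

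## 3. The structure of near-optimal solutions

### 3.1. Keeping the atoms whole

We start from the following lemma, whose proof is postponed to Section 3.2.

**Lemma 4.** *There is a solution of cost at most $\mathrm{OPT}+8\delta T$ in which every machine meets at most $3/\delta^2$ blocks.*

Take such a solution. For each machine and each block it meets, add to the machine the two atoms that contain its first and its last slot in that block. By Observation 1(2), each load grows by at most $(3/\delta^2)\cdot2\delta^3T=6\delta T$. We obtain a cover $(S_1,\dots,S_k)$ of cost at most $\mathrm{OPT}+14\delta T$.

For a block $B$, let $H_{i,B}$ be the smallest run containing $S_i\cap B$, or the empty set if $S_i$ misses $B$. A nonempty $H_{i,B}$ is a union of atoms, and its first and last slots belong to $S_i$.

Let $\pi$ be an ordering of the machines. To *paint* $B$ by $\pi$ is to give each slot of $B$ to the first machine $i$ for which $H_{i,B}$ contains the slot. Painting assigns all of $B$, splits no atom, and uses only machines that already meet $B$.

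**Lemma 5.** *For every block $B$ and ordering $\pi$ there is a vector $\Delta(B,\pi)\in\mathbb R^k$ such that the following hold.*

1. *If each block $B$ is painted by an ordering $\pi_B$, then the load of machine $i$ is at most $f(S_i)+\sum_B\Delta_i(B,\pi_B)$.*
2. *$\|\Delta(B,\pi)\|_1\le2\delta T$.*
3. *For each $B$, the origin lies in the convex hull of the vectors $\Delta(B,\pi)$.*

**Proof.** Fix $B$ and $\pi$. Say that machine $i$ *gains* an interval $I$ if $I$ misses $S_i$ but contains a slot $x\in B$ that painting gives to $i$.

Such an interval meets $H_{i,B}$ and avoids its first and last slots. Therefore $I\subseteq H_{i,B}\subseteq B$, and $I$ cuts $B$. Since $I\subseteq H_{i,B}$, no machine after $i$ receives a slot of $I$. In particular, at most one machine gains $I$.

The slot $x$ belongs to $S_j$ for some $j\ne i$. Then $x\in H_{j,B}$, and since $x$ was given to $i$, machine $j$ comes after $i$. Thus $I$ meets $S_j$, but $j$ receives no slot of $I$. This holds however the other blocks are painted, because $I\subseteq B$. Choose one such $j$ and say that it *loses* $I$. Define
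$$\Delta(B,\pi)=\sum_I w(I)\,\bigl(e_{i(I)}-e_{j(I)}\bigr),$$
where $I$ ranges over the gained intervals, $i(I)$ gains $I$, and $j(I)$ loses it.

Every interval that is new to a machine is counted as a gain of that machine. The intervals counted as its losses are distinct, were part of its old load, and are not part of its new load. This proves (1). All gained intervals cut $B$, so their total weight is at most $\delta T$. This proves (2).

If (3) failed, there would be a vector $y\in\mathbb R^k$ with $\langle y,\Delta(B,\pi)\rangle>0$ for all $\pi$. Let $\pi$ order the machines by non-decreasing $y_i$. Each $i(I)$ precedes $j(I)$, so
$$\langle y,\Delta(B,\pi)\rangle=\sum_I w(I)\bigl(y_{i(I)}-y_{j(I)}\bigr)\le0,$$
a contradiction. □

By (3), each block has a random ordering for which $\Delta(B,\pi)$ has mean zero. Lemma 3 with $\rho=2\delta T$ then gives orderings $\pi_B$ with $\sum_B\Delta_i(B,\pi_B)\le4\delta T$ for every $i$. Paint the blocks by these orderings. The cost is at most $\mathrm{OPT}+18\delta T$. Each machine receives at most $2/\delta^2$ atoms from each of at most $3/\delta^2$ blocks. This proves our structural result.

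**Theorem 1.** *There is a solution of cost at most $\mathrm{OPT}+18\delta T\le(1+\varepsilon)\mathrm{OPT}$ in which each machine receives a union of at most $6/\delta^4$ atoms. In particular, each machine has $O(1/\varepsilon^4)$ segments.*

### 3.2. Proving Lemma 4

In this subsection $(S_1,\dots,S_k)$ is an optimal partition. We leave the last block unchanged, and $B$ ranges over the other blocks.

Let $h_i(B)$ be the total weight of the intervals that cut $B^+$ and meet $S_i\cap B^+$, and let $h(B)=\sum_i h_i(B)$. By Observation 1(3) and the definition of the blocks,
$$\sum_B h_i(B)\le2f(S_i)\le2T\qquad\text{and}\qquad h(B)\ge v(B^+)>\delta T.\tag{1}$$

Call machine $i$ *light* in $B$ if $h_i(B)\le\delta^2T$. By (1), each machine fails to be light in fewer than $2/\delta^2$ blocks. Let $U_B$ be the set of slots of $B$ owned by machines that are light in $B$. We will take $U_B$ from its owners and give all of it to one machine. From now on, consider only blocks with $U_B\neq\emptyset$.

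We first bound the cost of receiving $U_B$. Let $p$ and $q$ be the first and last slots of $B^+$. The intervals that cut $B^+$ and meet $U_B$ are of three kinds.

- Those that contain $p$ also contain the first slot of $U_B$. The owner of that slot is light, so they weigh at most $\delta^2T$ in total.
- Those that contain $q$ also contain the last slot of $U_B$. They too weigh at most $\delta^2T$.
- The others lie strictly between $p$ and $q$. They are contained in $B$ and cut $B$, so their total weight $g(B)$ is at most $\delta T$.

The three kinds together weigh at most
$$P_B=g(B)+2\delta^2T.$$
*Charge* each interval of the third kind to one machine that is light in $B$ and owns one of its slots. Let $g_i(B)$ be the weight charged to machine $i$ in $B$, and put $G_i=\sum_B g_i(B)$. Then $\sum_i g_i(B)=g(B)$ and $G_i\le f(S_i)\le T$.

Give $U_B$ to machine $i$ with probability
$$z_{i,B}=\frac{1}{P_B}\Bigl(g_i(B)+2\delta^2T\,\frac{h_i(B)}{h(B)}\Bigr).$$
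These probabilities sum to $1$, and $z_{i,B}>0$ only if $S_i$ meets $B^+$. From (1) and $P_B\ge2\delta^2T$ we get
$$\sum_B z_{i,B}P_B\le G_i+4\delta T,\qquad \sum_B z_{i,B}\le\frac{G_i+4\delta T}{2\delta^2T}\le\frac1{2\delta^2}+\frac2\delta .$$

Represent the choice of machine $i$ for $U_B$ by the vector $P_Be_i+\delta^2T\,e_{k+i}\in\mathbb R^{2k}$. Its $\ell_1$-norm is at most $\delta T+3\delta^2T\le2\delta T$. Lemma 3 yields one receiving machine for each $U_B$. If $\mathcal B_i$ is the set of blocks for which $i$ is chosen, then
$$\sum_{B\in\mathcal B_i}P_B\le G_i+8\delta T,\qquad|\mathcal B_i|\le\frac1{2\delta^2}+\frac6\delta.\tag{2}$$

In the new solution, machine $i$ can meet only the last block, the blocks in which it is not light, and the blocks of $\mathcal B_i$. Since $1/\delta\ge40$, their number is at most
$$1+\frac2{\delta^2}+\frac1{2\delta^2}+\frac6\delta\le\frac3{\delta^2}.$$

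To bound its load, let $\mathcal K_i$ consist of the intervals that meet $S_i$ and are not charged to $i$. Their total weight is $f(S_i)-G_i$. Let $I$ be an interval that meets the new set of machine $i$. One of three cases occurs.

1. $I$ contains a slot that was not taken from $i$. Every interval charged to $i$ lies inside a block where all slots of $i$ were taken. Hence $I\in\mathcal K_i$.
2. $I$ contains $B^+$ for some $B\in\mathcal B_i$. Then $I$ meets $S_i$, because $z_{i,B}>0$. It is not contained in a block, so it is not charged. Hence $I\in\mathcal K_i$.
3. $I$ meets $U_B$ and cuts $B^+$ for some $B\in\mathcal B_i$. For each $B$, such intervals weigh at most $P_B$.

By (2), the new load is at most $(f(S_i)-G_i)+(G_i+8\delta T)\le\mathrm{OPT}+8\delta T$. This completes the proof of Lemma 4. □

### 3.3. A lower bound on the number of segments

Let $q$ be a positive multiple of $10$, and let $k=q+1$. Arrange the slots in $q$ consecutive runs called *sites*. Each site has an *anchor* slot followed by $q$ pairs of slots, each pair being a *spike* followed by a *crumb*. Sites $1$ and $q$ each begin with one additional slot, a *post*. Every slot carries an interval consisting of that slot alone. Its weight is $14q^2-q$ for an anchor, $11q^2$ for a post, $10q$ for a spike and $1$ for a crumb.

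For $1\le j<q$, add two intervals of weight $q$, one covering sites $1,\dots,j$ and the other covering the remaining sites. A machine whose first and last sites are $j$ and $j'$ pays $q(q-1)+q(j'-j)$ for these intervals. We call $j'-j$ its *span*.

Give the anchor and spikes of site $j$ to machine $j$, and give all posts and crumbs to the last machine. Every load equals $M=25q^2-2q$, so $\mathrm{OPT}\le M$.

Now consider any solution of cost at most $M+q/10$. A machine that has an anchor cannot have a second anchor or a post. So $q$ machines have one anchor each, and the remaining machine, the *collector*, has both posts. The sum of all loads is therefore $(q+1)M$ plus $q$ times the total span of the anchored machines. This total span is an integer at most $(q+1)/10$, hence at most $q/10$. It follows that the anchored machines of positive span meet at most $q/5$ sites. The spikes and crumbs of the collector weigh at most $q^2+q/10$, so it has at most $q/10$ spikes.

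Hence in at least $7q/10$ sites, all spikes belong to the owner of the anchor, and the only other machine that can be present is the collector. In such a site the owner of the anchor has room for at most $q/10$ crumbs. The collector has the other crumbs, and each of them starts a new segment. So the collector has at least $0.63q^2$ segments.

If $q\le1/(250\varepsilon)$, then $(1+\varepsilon)\mathrm{OPT}\le M+q/10$. Taking the largest such $q$ gives the next theorem.

**Theorem 2.** *For every sufficiently small $\varepsilon>0$ there is an instance in which every solution of cost at most $(1+\varepsilon)\mathrm{OPT}$ gives some machine $\Omega(1/\varepsilon^2)$ segments.*

## 4. The optimization problem

We now search among the solutions that split no atom. Let $A_1,\dots,A_m$ be the atoms from left to right, so that $m=O(k/\delta^3)$, and put $A_0=\emptyset$. Let $s=6/\delta^4$ and $u=\delta T/s$.

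### 4.1. Computing a near-optimal solution

For $0\le a<b\le m$, let $c(a,b)$ be the total weight of the intervals that meet $A_b$ but not $A_a$. All these values can be computed in $O(n+m^2)$ time, by tabulating the intervals by their first and last atoms and taking prefix sums.

An interval that meets two atoms meets every atom between them. Hence, for $0=a_0<a_1<\dots<a_t$,
$$f(A_{a_1}\cup\dots\cup A_{a_t})=\sum_{j=1}^t c(a_{j-1},a_j).\tag{3}$$
So the cost of giving the next atom to a machine depends only on its previous atom. The following lemma, proved in Section 4.2, lets us forget most of that information.

**Lemma 6.** *In time polynomial in $m$ we can compute, for $b=1,\dots,m$, a partition $\mathcal G_b$ of $\{0,\dots,b-1\}$ into groups such that:*

1. *$\mathcal G_b$ has at most $2T/u+1$ groups;*
2. *if $a\in G\in\mathcal G_b$, then $c(a,b)\le c(\min G,b)\le c(a,b)+u$;*
3. *for $b<m$, each group of $\mathcal G_b$ is contained in a group of $\mathcal G_{b+1}$.*

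For $a\in G\in\mathcal G_b$, let $\hat c(a,b)$ be $c(\min G,b)$ rounded up to a multiple of $u$. Then
$$c(a,b)\le\hat c(a,b)\le c(a,b)+2u.$$
The *rounded load* of a machine is the sum in (3) with $\hat c$ in place of $c$. It is never below the true load. In the solution of Theorem 1, every rounded load is at most
$$\mathrm{OPT}+18\delta T+2su=\mathrm{OPT}+20\delta T\le2T.\tag{4}$$

We minimize the largest rounded load exactly, by assigning the atoms from left to right. Just before $A_b$ is assigned, the *type* of a machine consists of its rounded load and the group of $\mathcal G_b$ containing the index of its last atom. This index is $0$ if the machine has no atom. By (4), we may discard partial solutions with a rounded load above $2T$. There are then at most $(2T/u+1)^2=O(\delta^{-10})$ types. A *profile* records the number of machines of each type, so each stage has $(k+1)^{O(\delta^{-10})}$ profiles.

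The current profile and the type of the machine receiving $A_b$ determine the next profile. Indeed, the rounded load of that machine grows by $\hat c(a,b)$, which depends on its last index $a$ only through the group of $a$. Its last index becomes $b$. Every other machine keeps its rounded load, and its new group is determined by Lemma 6(3). After $A_m$ is assigned, we record only the rounded loads.

We compute all reachable profiles stage by stage and store one predecessor for each. At the end we select a profile with the smallest maximum rounded load and recover its sequence of transitions. The sequence is realized by giving each atom to any machine of the recorded type. By (4), the resulting solution costs at most
$$\mathrm{OPT}+20\delta T\le(1+40\delta)\mathrm{OPT}\le(1+\varepsilon)\mathrm{OPT}.$$
Together with Lemma 2, this gives our main result.

**Theorem 3.** *For $k\ge2$ and $0<\varepsilon\le1$, a solution of the non-contiguous splitting problem with cost at most $(1+\varepsilon)\mathrm{OPT}$ can be computed deterministically in $O(n\log n)+k^{O(1/\varepsilon^{10})}$ time.*

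If the output should also have $O(1/\varepsilon^4)$ segments per machine, we add to each type the number of atoms received and allow at most $s$. The exponent then becomes $O(1/\varepsilon^{14})$.

### 4.2. Proving Lemma 6

For $a\le a'<b$, put $D_b(a,a')=c(a,b)-c(a',b)$. This is the total weight of the intervals that meet $A_{a'}$ and $A_b$ but not $A_a$. It has three properties.

- It is non-negative.
- It does not increase with $b$, since an interval meeting $A_{a'}$ and $A_{b+1}$ also meets $A_b$.
- $D_b(0,b-1)\le T$, since all intervals counted contain the first slot of $A_b$.

For a set $G\subseteq\{0,\dots,b-1\}$ of consecutive indices, call $D_b(\min G,\max G)$ its *width at $b$*.

Let $\mathcal G_1=\{\{0\}\}$. To obtain $\mathcal G_{b+1}$, add the group $\{b\}$ to $\mathcal G_b$. Then, as long as two adjacent groups have a union of width at most $u$ at $b+1$, merge them. Property (3) holds by construction.

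Widths do not increase with $b$, so by induction every group of $\mathcal G_b$ has width at most $u$ at $b$. Since $c(a,b)$ is non-increasing in $a$, this gives (2).

For (1), form $\lfloor|\mathcal G_b|/2\rfloor$ disjoint pairs of adjacent groups. The union of each pair has width greater than $u$ at $b$. These widths sum to at most $D_b(0,b-1)\le T$. Hence $|\mathcal G_b|\le2T/u+1$. □

## 5. The routing problem

Let $d$ be a metric on points $0,1,\dots,N$, where $0$ is the depot and the others are clients. It is a *Kalmanson metric* for this cyclic order if, whenever $a<b<c<e$,
$$d(a,c)+d(b,e)\ge\max\{d(a,b)+d(c,e),\ d(a,e)+d(b,c)\}.\tag{5}$$
Kalmanson [16] proved that in such a metric the cyclic order is a shortest tour. Since subsets inherit (5), the same holds for every subset of the points.

Suppose the points lie on one face of a connected undirected plane graph with non-negative edge lengths. Order them by first appearance along the boundary of the face. By planarity, a shortest path from $a$ to $c$ shares a vertex with a shortest path from $b$ to $e$. Exchanging parts of the two paths at that vertex gives (5). For points in convex position, the same exchange is made where the two diagonals cross.

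We now use the known decomposition of a Kalmanson metric into circular cuts [8,9], which we verify in the form needed. Let $N+1$ be a second name for the depot, and take the clients as slots. For $1\le l\le r\le N$, create the interval $[l,r]$ with weight
$$w(l,r)=d(l-1,r)+d(l,r+1)-d(l,r)-d(l-1,r+1).$$
If $l=r$ or $(l,r)=(1,N)$, this is non-negative by the triangle inequality. Otherwise it is non-negative by (5).

For $0\le a<b\le N+1$, summing first over $r$ and then over $l$ telescopes to
$$\sum_{a<l\le r<b}w(l,r)=\sum_{x=a}^{b-1}d(x,x+1)-d(a,b).\tag{6}$$
In particular, $W=\sum_{x=0}^N d(x,x+1)$.

Let $S=\{x_1<\dots<x_t\}$, and put $x_0=0$ and $x_{t+1}=N+1$. An interval misses $S$ exactly when it lies strictly between some $x_j$ and $x_{j+1}$. Subtracting (6) for all these gaps from $W$ gives
$$f(S)=\sum_{j=0}^t d(x_j,x_{j+1}).$$
This is the length of a shortest tour through $S$ and the depot. The routing problem is therefore a splitting problem with $O(N^2)$ intervals, and Theorem 3 applies.

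**Theorem 4.** *Minimum makespan vehicle routing, with the number of vehicles part of the input, has a PTAS when the depot and clients form a Kalmanson metric with a given cyclic order. In particular, it has a PTAS on undirected plane graphs in which the depot and all clients lie on one face.*

## 6. The hardness result

An instance of *unary bin packing* consists of positive integers $a_1,\dots,a_t$ and $b$, written in unary, and a number $K$. It asks whether the $a_i$ can be placed in $K$ bins, each with sum at most $b$. Jansen et al. [15] proved that this problem is W[1]-hard with parameter $K$. They also proved that, under the Exponential Time Hypothesis (ETH), it cannot be solved in $g(K)\,\ell^{\,o(K/\log K)}$ time on inputs of length $\ell$, for any computable $g$.

We may assume $K\le t$ and $b\le\sum_i a_i$, since the other instances are trivial. Append zeros $a_{t+1}=\dots=a_{Kt}=0$. If a packing exists, the zeros can be distributed so that every bin holds exactly $t$ numbers. We build a splitting instance as follows.

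*Items.* For each $i$, create a *chain* of $a_i+1$ consecutive sites, and let $Q$ be the total number of sites. A site is a run of slots called *items*, with two items of each color $1,\dots,K$. Each chain also has two items of color $0$, one in its first site and one in its last. An item of color $c\ge1$ has *value* $c$, and an item of color $0$ has value $2K$.

*Links.* For every two consecutive sites of a chain, create an interval of weight $1$ covering exactly those sites. For each chain, create two more intervals of weight $1$, one covering only its first site and one covering only its last. Every site then lies in exactly two links. Two items together meet two links if they share a site, three if they lie in consecutive sites of a chain, and four otherwise.

*Tokens.* To the right of all chains, place further slots called *tokens*. For each $c=1,\dots,K$, there are $2t$ tokens of value $2K+c$ and $Q-t$ tokens of value $2c$. Exactly $b$ of the tokens of value $2c$ are *marked*, which is possible because $b\le Q-t$.

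*Weights.* Every slot carries an interval consisting of that slot alone. For an item of value $x$, its weight is $6K+2x$. For a token of value $y$, its weight is $30K-2y$, reduced by $1$ if the token is marked.

The number of machines is $k=K(Q+t)$. There are $k$ tokens and $2k$ items. The values of the items and the values of the tokens both sum to $4K^2t+QK(K+1)$.

Consider a machine with one token of value $y$ and two items of values $x$ and $x'$ that together meet $\lambda$ links. Put $\mu=1$ if the token is marked and $\mu=0$ otherwise. The load of this machine is
$$42K+2(x+x'-y)+\lambda-\mu.\tag{7}$$

**Lemma 7.** *A packing exists if and only if $\mathrm{OPT}\le42K+2$.*

**Proof.** Take a packing with $t$ numbers in each bin, and suppose $a_i$ is in bin $c$. In chain $i$, pair each item of color $0$ with an item of color $c$ in its own site. Pair the remaining items of color $c$ across consecutive sites, which makes $a_i$ pairs. Pair the two items of every other color within each site.

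For each $c$, this gives $2t$ pairs with colors $(0,c)$ and $Q-t$ pairs with colors $(c,c)$. At most $b$ of the latter span two sites. Give each machine one pair and one token whose value is the sum of the two item values, using marked tokens for all pairs that span two sites. By (7), every load is at most $42K+2$.

Conversely, take a solution of cost at most $42K+2$. A token weighs at least $24K$ and an item at least $6K+2$. So no machine has two tokens, or one token and three items. By counting, every machine has exactly one token and two items.

Since $\lambda-\mu\ge1$, formula (7) forces $x+x'\le y$ on every machine. The total values agree, so $x+x'=y$ everywhere. Now (7) gives $\lambda\le2+\mu$. Thus the two items of a machine either share a site, or lie in consecutive sites of a chain and come with a marked token.

A token of value $2K+c$ can only go with items of colors $0$ and $c$. These tokens use all items of color $0$ and leave $2(Q-t)$ items of every other color. Each token of value $2K$ needs two items of color $K$, and together they exhaust that color. Continuing downward, each token of value $2c$ goes with two items of color $c$.

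Suppose $a_i\ge1$. The item of color $0$ in the first site of chain $i$ has an unmarked token, so it is paired within that site. Let $c$ be the color of its partner, and put $a_i$ in bin $c$. Consider any of the $a_i$ gaps between consecutive sites of the chain. The chain has an even number of items of color $c$ to the left of the gap, and exactly one of them is paired with color $0$. So some pair of color $c$ crosses the gap, and it uses a marked token of value $2c$. Different gaps use different tokens. Hence the numbers in bin $c$ sum to at most $b$. □

The construction has polynomial size. All weights are positive integers at most $30K$, so each interval can be replaced by copies of unit weight. For $\varepsilon=1/(50K)$ we have $(1+\varepsilon)(42K+2)<42K+3$, so a $(1+\varepsilon)$-approximation decides the packing instance. The results of [15] now yield the last theorem.

**Theorem 5.** *The following hold for the non-contiguous splitting problem, even with unit weights, and for every computable function $g$.*

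1. *Deciding whether $\mathrm{OPT}\le C$ is W[1]-hard with parameter $C$.*
2. *Unless FPT = W[1], no approximation scheme runs in $g(1/\varepsilon)\,n^{O(1)}$ time.*
3. *Unless ETH fails, no approximation scheme runs in $g(1/\varepsilon)\,n^{o(\varepsilon^{-1}/\log\varepsilon^{-1})}$ time.*
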